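# Random weighted pair graphs and strong reconstructibility of Boolean control networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean control network (BCN) is called strongly reconstructible if every sufficiently long input sequence, together with the outputs, determines the current state. Zhang, Zhang and Su proved that this holds iff the weighted pair graph (WPG) of the BCN has no cycles. We determine how often it holds. Among all BCNs with $n$ state nodes, $m$ input nodes and $q$ output nodes, the proportion of strongly reconstructible ones is $\max\{0,1-2^{m-q}\}+o(1)$, provided that $2n-\min\{m,q\}\to\infty$. If also $q>m$, then a random strongly reconstructible BCN needs $\max\{0,2n-q\}/(q-m)$ steps, up to an error that is bounded in probability. Besides, for $3\log_2 n\le m\le n-6\log_2 n$ and almost every updating map, the least number of output nodes that can give strong reconstructibility is $m$ or $m+1$.

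## 1. Introduction

*Reconstructibility* means that the current state of a system can be recovered from its past inputs and outputs when the initial state is unknown. An input sequence that guarantees this recovery is called *homing*. An experimenter who chooses the inputs needs only one homing sequence. An observer who has no say in the inputs needs all sufficiently long sequences to be homing.

For *Boolean control networks* (BCNs), the second property was introduced by Fornasini and Valcher [1]. We call it *strong reconstructibility*. Zhang, Zhang and Su [2] studied the first property and characterized both by means of the *weighted pair graph* (WPG). In particular, a BCN is strongly reconstructible iff its WPG has no cycles. One motivation given in [2] for the weaker notion is that it covers more networks. We ask how many more: what proportion of BCNs have an acyclic WPG?

The weaker notion is understood through the theory of random automata. Korshunov [3] bounded the length of the shortest homing sequence for almost all automata. Berlinkov [4] proved that a random automaton with $N$ states and two letters has a synchronizing word with probability $1-\Theta(1/N)$. Such a word is homing, so almost every BCN with an input node has a homing sequence, whatever its outputs are. Minimality of random automata is studied in [5, 6], and output selection for observability in [7, 8]. The results closest to our question concern other objects. In a random Stallings graph, with high probability some word labels cycles at two different vertices [9]. For digraphs with independent edges, the probability of acyclicity is known in detail [10]. To our knowledge, it has not been determined for WPGs.

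Consider networks with $N$ states, $M$ input values and $Q$ output values, with all updating maps and output maps equally likely. We prove the following as $N\to\infty$.

1. If $\min\{M,Q\}=o(N^2)$, then the probability of strong reconstructibility is $\max\{0,1-M/Q\}+o(1)$ (Theorem 4.1). The growth condition cannot be dropped.
2. If, in addition, $M/Q$ stays below a constant less than $1$, then the number of steps needed is determined up to an error bounded in probability (Theorem 4.3).
3. If $\ln^3N\le M\le N/\ln^6N$, then for almost every updating map the best output map needs $(1+o(1))M$ values (Theorem 5.2). In this range, designed outputs have asymptotically the same threshold as random ones.

A vertex of the WPG has about $M/Q$ outgoing edges on average, which suggests the threshold. However, for fixed $M$ and $Q$ the graph has order $N^2$ vertices and is generated by only order $N$ random choices, so its edges are far from independent. We handle this by counting the coincidences along a pair of trajectories, an idea that goes back to Broder and Shamir [11].

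Section 2 collects definitions and tools. Section 3 counts paths and cycles in a random WPG. Section 4 contains the main results, Section 5 treats designed outputs, and Section 6 concludes.

## 2. Preliminaries

We use the following notation.

- $[a,b]$: the set of integers from $a$ to $b$
- $a_+$: $\max\{a,0\}$
- $(a)_k$: $a(a-1)\cdots(a-k+1)$
- $\Delta_N$: the set of columns of the $N\times N$ identity matrix
- $\mathcal L_{N\times s}$: the set of $N\times s$ matrices with columns in $\Delta_N$
- whp: with probability tending to $1$

Unless stated otherwise, limits are taken as $N\to\infty$, and $M,Q$ may depend on $N$. Paths and cycles are directed. They may repeat vertices unless they are called simple.

### 2.1. Random Boolean control networks

We write a BCN in the algebraic form [12]
$$x(t+1)=Lu(t)x(t),\qquad y(t)=Hx(t),\tag{2.1}$$
where $x(t)\in\Delta_N$, $u(t)\in\Delta_M$, $y(t)\in\Delta_Q$, $L\in\mathcal L_{N\times MN}$, $H\in\mathcal L_{Q\times N}$, and products are semi-tensor products. With $n$ state nodes, $m$ input nodes and $q$ output nodes, $(N,M,Q)=(2^n,2^m,2^q)$. We allow arbitrary positive integers $N,M,Q$ and put
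$$\rho=M/Q.$$

A *cell* is a pair $(u,x)\in\Delta_M\times\Delta_N$. Its *source* is $x$ and its *value* is $Lux$. In a *random BCN*, $L$ and $H$ are independent and uniform. Thus the values of the $MN$ cells and the outputs of the $N$ states are independent and uniform.

### 2.2. Weighted pair graphs

An input sequence of length $p\ge0$ is *homing* if any two initial states that produce the same outputs $y(0),\dots,y(p)$ lead to the same $x(p)$. The *horizon* $\tau$ is the least $p$ for which all input sequences of length $p$ are homing, or $\infty$ if there is no such $p$. Strong reconstructibility means $\tau<\infty$.

The vertices of the WPG $\mathcal G$ are the unordered pairs $\{x,x'\}$ with $x\ne x'$ and $Hx=Hx'$. Whenever $\{Lux,Lux'\}$ is also a vertex, an edge leads to it from $\{x,x'\}$. The weight of an edge is the set of inputs $u$ that produce it.

Trajectories that meet stay together, so the non-homing sequences are exactly those that can be read along paths of $\mathcal G$. This gives the following form of the criterion in [2, Section 5].

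**Proposition 2.1.** *We have $\tau>p$ iff $\mathcal G$ has a path with $p$ edges. In particular, $\tau<\infty$ iff $\mathcal G$ has no cycles.*

### 2.3. Combinatorial and probabilistic tools

*The cyclotomic identity* [13]. A nonempty word is *primitive* if it is not a power of a shorter word. Let $\mathcal P$ contain one word from each rotation class of primitive words over an alphabet of size $a$. Then
$$\prod_{w\in\mathcal P}(1-z^{|w|})=1-az\qquad(0\le z\le1/a).\tag{2.2}$$
The endpoint $z=1/a$ follows from the other values by monotonicity.

*Factorial moments* [14, Chapter 6]. Let $Y_1,\dots,Y_K$ be nonnegative integer random variables depending on $N$. Suppose that $\mathbb E\prod_i(Y_i)_{a_i}\to\prod_i\mu_i^{a_i}$ for all fixed integers $a_i\ge0$. Then the $Y_i$ converge jointly in distribution to independent Poisson variables with means $\mu_i$.

*Talagrand's inequality* [15]. For a nonempty subset $A$ of a finite product probability space, put
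$$d_T(\xi,A)=\max_{\alpha\ge0,\ \|\alpha\|_2=1}\ \min_{\xi'\in A}\sum_{i:\,\xi_i\ne\xi_i'}\alpha_i .$$
Then $\mathbb P(A)\,\mathbb P(d_T(\cdot,A)\ge t)\le\exp(-t^2/4)$ for all $t\ge0$.

## 3. Preliminary results: paths and cycles in a random weighted pair graph

### 3.1. Walks and coincidences

A *walk* of length $k\ge 0$ is a sequence $\gamma=(z_0,u_0,z_1,\dots,u_{k-1},z_k)$ of inputs $u_t$ and ordered pairs $z_t=(x_t,x_t')$ of different states, such that the equations
$$Lu_tx_t=x_{t+1},\qquad Lu_tx_t'=x_{t+1}'\qquad(t\in[0,k-1])$$
do not prescribe two values for one cell. The walk is

- *present* if these equations hold and $Hx_t=Hx_t'$ for all $t\in[0,k]$;
- *self-avoiding* if the sets $\{x_t,x_t'\}$, $t\in[0,k-1]$, are pairwise different;
- *closed* if $k\ge1$ and $\{x_k,x_k'\}=\{x_0,x_0'\}$.

Simple paths and simple cycles of $\mathcal G$ give present self-avoiding walks.

If a walk involves $v$ different states and $e$ different cells, we say that it has $c=e-v+2$ *coincidences*. A walk of length $0$ has $c=0$. Each step increases $c$ by the number of new cells in that step whose value is a previously seen state. In a closed walk every state is the source of a cell, so $c\ge2$.

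A step is *idle* if it uses no new cell, *special* if it increases $c$, and *ordinary* otherwise.

**Lemma 3.1.** *Fix $\rho_1<1$. Assume that $\rho\le\rho_1$ and $\sigma:=\sqrt M/N\le1$. There are a constant $C$ and a sequence $\theta_K\to0$ $(K\to\infty)$, depending only on $\rho_1$, with the following properties.*

*(i) Consider the self-avoiding walks that have $g$ ordinary steps and $c$ coincidences, and whose proper prefixes have at most two coincidences. The expected number of them that are present is at most*
$$C(g+1)^{11}\rho^{g+1}\sigma^{c-2}.$$
*For $c=0$ it is at most $N^2\rho^g/Q$.*

*(ii) The probability that some self-avoiding walk with length at least $K$ and at least two coincidences is present is at most $C\rho(\sigma+\theta_K)$.*

*Proof.* (i) Let $\gamma$ be a walk of length $k$ with at most two coincidences, so that $e\le v$. Condition on its presence. The values of the other cells and the outputs of the other states remain independent and uniform. We bound the expected number of present one-step extensions of each type.

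*Ordinary steps.* Such a step introduces a new state, whose output must equal that of its partner. Summing over the inputs gives at most $M/Q=\rho$.

*Steps that increase $c$ by one.* If only one cell is new, then the input belongs to a cell of $\gamma$. There are at most $e\le v$ such inputs, and the new cell takes an old value with probability $v/N$. If both cells are new, then one takes an old value and the other introduces a new state. The total is at most
$$\frac{v^2}N+M\cdot\frac{2v}N\cdot\frac1Q\le2v^2\sigma .$$

*Steps that increase $c$ by two.* These contribute at most $M(v/N)^2=v^2\sigma^2$.

*Idle steps.* Every state of $\gamma$ other than $x_k,x_k'$ is the source of a cell of $\gamma$. If an idle step is possible, then $x_k,x_k'$ are sources as well. Hence $e=v$, $c=2$, and every state is the source of exactly one cell. So there is at most one idle extension. Moreover, the last step of $\gamma$ is not ordinary, because a newly introduced state is not yet a source.

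It follows that a walk counted in (i) has at most three special steps. Its idle steps, if any, form one block directly after the step that raises $c$ to $2$. A special step adds at most one state, so $v\le2g+5$. By self-avoidance, the length of the walk is at most $\binom{2g+5}2$. There are therefore $O((g+1)^5)$ possible sequences of step types.

The expected number of present walks of length $0$ is at most $N^2/Q=\rho\sigma^{-2}$. Multiplying the bounds above, each sequence of types contributes at most
$$\rho\sigma^{-2}\cdot\rho^g\cdot\big(2(2g+5)^2\big)^3\sigma^c .$$
This proves the first bound. If $c=0$, all steps are ordinary, which gives the second.

(ii) A walk with at least three coincidences has a shortest prefix with this property, and that prefix has $c\in\{3,4\}$. By (i), the expected number of such present prefixes is $O(\rho\sigma)$. A walk with $c=2$ and length at least $K$ satisfies $\binom{2g+5}2\ge K$. So we can take for $\theta_K$ the sum of $(g+1)^{11}\rho_1^g$ over these $g$. ∎

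### 3.2. Short cycles

When $M$ and $Q$ are fixed, short cycles of $\mathcal G$ occur in clusters. For example, three fixed points of one input that have the same output give three self-loops. In this case we count cycles of states instead.

**Lemma 3.2.** *Let $M\le Q$ be fixed. For every fixed $K$,*
$$\limsup\mathbb P(\mathcal G\text{ has no cycles})\le1-\rho\le\liminf\mathbb P(\mathcal G\text{ has no cycle of length}\le K).\tag{3.1}$$

*Proof.* The *state graph* is the multigraph on $\Delta_N$ with one edge $x\to Lux$, labelled $(u,Hx)$, for each cell. Take $\mathcal P$ as in (2.2) for the alphabet of $MQ$ labels, and put $p_w=Q^{-|w|}$.

For $w\in\mathcal P$ and $j\ge1$, let $Z_{w,j}$ count the simple cycles of the state graph whose label, read from a suitable vertex, is $w^j$. Since $w$ is primitive, each such cycle has exactly $j$ suitable vertices, which we call its *roots*.

In a joint factorial moment of finitely many $Z_{w,j}$, the vertex-disjoint tuples of cycles contribute $(1+o(1))\prod p_w^j/j$, with one factor per cycle. The union of any other tuple of different cycles has more edges than vertices, so these tuples contribute $O(1/N)$. Hence the $Z_{w,j}$ converge to independent Poisson variables with means $p_w^j/j$.

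Let $F_K$ be the event that $\sum_{j\le K/|w|}jZ_{w,j}\ge2$ for some $w$. Then
$$1-\mathbb P(F_K)\to\pi_K:=\prod_{w\in\mathcal P,\ |w|\le K}(1+p_w)\exp\Big(-\sum_{j\le K/|w|}\frac{p_w^j}j\Big).$$
The factor of $w$ is at most $1$, and it decreases to $(1+p_w)(1-p_w)$ as $K\to\infty$. By monotone convergence and (2.2),
$$\pi_K\downarrow\prod_{w\in\mathcal P}(1-Q^{-2|w|})=1-\frac{MQ}{Q^2}=1-\rho .$$

Suppose that $F_K$ holds. A root and the word $w$ determine the cycle, so there are two different roots for the same $w$. The inputs of a suitable power of $w$ return both roots to themselves with equal outputs. The two trajectories never meet, since they end at different states. Hence $\mathcal G$ has a cycle. Letting $K\to\infty$ proves the first inequality.

Conversely, traverse a cycle of $\mathcal G$ of length at most $K$ twice. This gives two cycles of the state graph that start at different states and have the same label. After a shift of the starting time, this label is a power of some $w\in\mathcal P$.

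With probability $1-O(1/N)$, no subgraph of the state graph with at most $2K$ edges has more edges than vertices. In that case each of the two cycles winds around a simple cycle. Both starting states are then roots for $w$, so $F_{2K}$ holds. Since $\pi_{2K}\ge1-\rho$, the second inequality follows. ∎

When $Q$ grows, the clusters disappear. Let $Y_k$ count the simple cycles of length $k$ in $\mathcal G$, up to rotation, with one input chosen from the weight of each edge.

**Lemma 3.3.** *Assume that $Q\to\infty$, $Q=o(N^2)$ and $\rho\to\rho_0\in(0,1]$. For fixed $K$, the variables $Y_1,\dots,Y_K$ converge to independent Poisson variables with means $\rho_0^k/k$. Consequently, (3.1) holds with $\rho_0$ in place of $\rho$.*

*Proof.* Each object counted by $Y_k$ corresponds to exactly $2k$ present closed self-avoiding walks. Consider tuples of such walks that represent different objects and have fixed lengths $k_1,\dots,k_s$ with sum $k$. Group the tuples by the pattern of equalities among their states and among their inputs. The number of patterns is bounded.

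Suppose that a pattern has $v$ states, $i$ inputs and $e$ cells. Regard its pairs as the edges of a graph on these $v$ states, and let $j$ be the number of components of that graph. Every state is a source, every input occurs in at least two cells, and every component has at least two states. Hence
$$e\ge v,\qquad e\ge2i,\qquad v\ge2j .$$
The expected number of present tuples with this pattern is
$$(N)_v(M)_iN^{-e}Q^{j-v}\le\rho^i\Big(\frac{\sqrt Q}N\Big)^{e-v}Q^{-(e-2i)/2}\,Q^{-(v-2j)/2}.$$
This tends to $0$ unless $e=v=2i=2j$.

In that case, $v=2j$ shows that any two of the pairs are equal or disjoint. Also, $e=v$ shows that a pair determines the input applied to it. Two walks with a common pair would therefore represent the same object. So all $k$ pairs are disjoint, $v=2k$, and all $k$ inputs are different.

The only remaining choice is whether each walk ends at its initial ordered pair or at its reverse. This gives $2^s$ patterns, each contributing $\rho_0^k+o(1)$. After division by $\prod_l 2k_l$, the factorial moment tends to $\prod_l\rho_0^{k_l}/k_l$, as required.

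Finally, $\exp(-\sum_{k\le K}\rho_0^k/k)\downarrow1-\rho_0$ as $K\to\infty$, which gives (3.1). ∎

### 3.3. Ladders

In this subsection $H$ is fixed and only $L$ is random. Choose a partition of $\Delta_N$ into blocks on which $H$ is constant. Let $R$ be the set of ordered pairs of different states in a common block, and assume $r=|R|>0$. Let $D+1$ be the largest block size, and put
$$\eta=r^{-1/2},\qquad\lambda=Mr/N^2 .$$
Since $D^2\le r$, we have $D\le r\eta$.

Consider walks of length $k\ge1$ with all $z_t\in R$. Such a walk is an *open ladder* if it has $2k+2$ different states. It is a *closed ladder* if $z_k=z_0$ and it has $2k$ different states. A ladder has $k'$ different pairs, where $k'=k+1$ or $k'=k$ respectively. Its $2k$ cells form two disjoint paths or cycles, called *rails*. It is present with probability $N^{-2k}$.

Fix $k$ and one of the two kinds of ladder, and let $X$ count the present ones. Put $\nu=M^kr^{k'}N^{-2k}$. Thus $\nu=r\lambda^k$ for open ladders and $\nu=\lambda^k$ for closed ladders. After $j$ pairs have been chosen, at most $4jD$ elements of $R$ meet them. Hence
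$$\big(1-2(k+1)^2\eta\big)\nu\le\mathbb EX\le\nu.\tag{3.2}$$

Ladders with no common cell are present independently. Suppose that $\gamma$ and $\gamma'$ have common cells and can be present together. Split the common cells into maximal *runs* along the rails of $\gamma'$. Each run is also consecutive in $\gamma$, because a state is the source of at most one cell of $\gamma$.

The *overlap* records the length of each run and the place (rail and time) of its first cell in both ladders. A run is *proper* unless it is a whole rail of a closed ladder. In the latter case we let it start at time $0$ in $\gamma'$.

**Lemma 3.4.** *Fix an overlap with total length $b$ and with $d$ proper runs. Given that $\gamma$ is present, the expected number of present ladders $\gamma'$ with this overlap is at most*
$$\nu\,\eta^d\lambda^{-b/2}.\tag{3.3}$$
*If the overlap is a single proper run, it is also at most*
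$$\nu\,\frac{D^2N}{r^2M}\,\lambda^{-(b-1)/2}.\tag{3.4}$$

*Proof.* The overlap fixes the states of $\gamma'$ at $b+d$ places and its inputs at no fewer than $b/2$ times. A pair with one fixed state has at most $D\le r\eta$ choices. A pair with two fixed states has at most $1=r\eta^2$ choice. Each candidate is present with conditional probability $N^{b-2k}$. So the expectation is at most
$$M^{k-b/2}\,r^{k'}\eta^{b+d}\,N^{b-2k},$$
which equals (3.3), because $\eta N/\sqrt M=\lambda^{-1/2}$.

A single proper run fixes $b$ inputs and one state in each of $b+1$ pairs. This gives the bound $\nu M^{-b}(D/r)^{b+1}N^b$. Since $DN/(rM)\le\eta N/M\le\lambda^{-1/2}$, we obtain (3.4). ∎

## 4. Main results: the probability of strong reconstructibility and the horizon

### 4.1. The probability of strong reconstructibility

**Theorem 4.1.** *If $\min\{M,Q\}=o(N^2)$, then a random BCN (2.1) is strongly reconstructible with probability*
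$$\Big(1-\frac MQ\Big)_++o(1).$$

*Proof.* Discarding inputs only removes edges from $\mathcal G$. So the case $M>Q$ follows from the case $M=Q$, and we may assume $M\le Q$. Then $\sigma=\sqrt M/N\to0$. By passing to subsequences, we may also assume that $\rho\to\rho_0\in[0,1]$, and that either $M,Q$ are constant or $Q\to\infty$.

If $\rho_0=0$, then Lemma 3.1(ii) with $K=1$ shows that $\mathcal G$ has a cycle with probability $O(\rho)=o(1)$.

If $\rho_0>0$, then $Q=o(N^2)$, and Lemma 3.2 or Lemma 3.3 gives (3.1) with $\rho_0$ in place of $\rho$. This settles the case $\rho_0=1$. For $\rho_0<1$, Lemma 3.1(ii) bounds the probability of a simple cycle longer than $K$ by $C\theta_K+o(1)$. Hence
$$\liminf\mathbb P(\mathcal G\text{ has no cycles})\ge1-\rho_0-C\theta_K .$$
Let $K\to\infty$ and apply Proposition 2.1. ∎

The growth condition is needed. If $M=Q=N^2$, then with probability tending to $\exp(-1/2)$ all states have different outputs, and $\mathcal G$ is empty.

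Together with the result of [4] quoted in Section 1, Theorem 4.1 measures the gap between the notions of [1] and [2].

**Corollary 4.2.** *Assume that $2n-\min\{m,q\}\to\infty$. Among all BCNs with $n$ state nodes, $m$ input nodes and $q$ output nodes, the proportion of strongly reconstructible ones is $(1-2^{m-q})_++o(1)$. If $m\ge1$, then the proportion that have a homing sequence but are not strongly reconstructible is $\min\{1,2^{m-q}\}+o(1)$.*

### 4.2. The horizon

Proposition 2.1 bounds a finite horizon by $\binom N2$. The typical value is much smaller.

**Theorem 4.3.** *Fix $\rho_1<1$. Assume that $M\le\rho_1Q$ and $M=o(N^2)$, and put*
$$\tau_0=\frac{(\ln(N^2/Q))_+}{\ln(Q/M)}.$$
*Then for every $\omega=\omega(N)\to\infty$, a random BCN satisfies*
$$\mathbb P\big(|\tau-\tau_0|\le\omega\ \big|\ \tau<\infty\big)\to1 .$$
*In the Boolean case, $\tau_0=(2n-q)_+/(q-m)$.*

*Proof.* By Theorem 4.1, $\mathbb P(\tau<\infty)\ge 1-\rho_1-o(1)$. So it suffices to show that the events $\tau_0+\omega<\tau<\infty$ and $\tau<\tau_0-\omega$ have probability $o(1)$. Put $V=N^2/Q$.

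*Upper bound.* Let $p=\lfloor\tau_0+\omega\rfloor$. Then $p\to\infty$ and $V\rho^p\le\rho_1^{\omega-1}\to0$. If $p<\tau<\infty$, then some self-avoiding walk of length $p$ is present. We apply Lemma 3.1, recalling that walks with $c<2$ have no idle steps.

Walks with $c=0$ contribute at most $V\rho^p=o(1)$. Walks with $c=1$ have $g=p-1$ and contribute at most
$$Cp^{11}\rho^p\sigma^{-1}=Cp^{11}\rho^{(p-1)/2}(V\rho^p)^{1/2}=o(1).$$
A walk with $c\ge2$ is present with probability at most $C(\sigma+\theta_p)=o(1)$.

*Lower bound.* We may assume $\tau_0>\omega$. Let $k=\lceil\tau_0-\omega\rceil$. Then $V=\rho^{-\tau_0}\to\infty$, $k=O(\ln V)$ and $V\rho^k\to\infty$.

Use Section 3.3 with the partition into output classes. The events $Hx=Hx'$ for different unordered pairs are pairwise independent. So $r$ has mean $V(1-1/N)$ and variance at most $2V$. As $V\le N^2$, Chebyshev's inequality gives $|r/V-1|\le2V^{-1/3}$ whp.

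Fix such an $H$, and let $X$ count the present open ladders of length $k$. For large $N$ we have $\lambda=\rho r/V\le(1+\rho_1)/2$. By (3.2),
$$\mathbb EX\sim\nu=(r/V)^{k+1}V\rho^k\to\infty .$$

A run of length $b$ can be placed in the two ladders in at most $4(k-b+1)^2$ ways. The bound (3.3), divided by $\nu$, is a product over the runs. Hence $\operatorname{Var}X\le\nu^2\sum_{d\ge1}s^d$, where
$$s=\sum_{b=1}^k4(k-b+1)^2\eta\lambda^{-b/2}=4\nu^{-1/2}\sum_{j=0}^{k-1}(j+1)^2\lambda^{j/2}=O(\nu^{-1/2}).$$
Chebyshev's inequality shows that $X>0$ whp. In that case $\tau>k\ge\tau_0-\omega$. ∎

### 4.3. An illustrative example

**Example 4.4.** Let $M=1$, so that there are no input nodes. We show that for all $N$ and $Q$,
$$\mathbb P(\tau<\infty)=1-\frac{N-1}{NQ}.\tag{4.1}$$

Here $\mathcal G$ has a cycle iff two different periodic states produce the same output sequence. So $\mathcal G$ is acyclic iff the output words of the periodic orbits are primitive and no two are rotations of each other.

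Given the set of periodic states, of size $k$, the map $L$ restricts to a uniform permutation of this set. A permutation with outputs as just described has no nontrivial automorphism. The number of these structures is therefore $k!\,s_k$, where $s_k$ counts the subsets of $\mathcal P$ with total length $k$, over the alphabet $\Delta_Q$. As in the classical count of squarefree polynomials, (2.2) gives
$$\sum_ks_kz^k=\prod_{w\in\mathcal P}(1+z^{|w|})=\frac{1-Qz^2}{1-Qz}.$$
Thus the conditional probability $s_k/Q^k$ equals $1$ for $k=1$ and $1-1/Q$ for $k\ge2$. By Cayley's formula, $k=1$ has probability $N^{N-1}/N^N=1/N$. This proves (4.1).

## 5. How many outputs are needed when the output map is designed

In applications $L$ is often given, while $H$ can be chosen to suit it. Let $Q^*(L)$ be the least $Q$ for which some $H\in\mathcal L_{Q\times N}$ makes (2.1) strongly reconstructible. Theorem 4.1 gives no lower bound on $Q^*(L)$, since one of the $Q^N$ output maps could be exceptional. To exclude this we need a much smaller probability bound.

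**Proposition 5.1.** *For each $\varepsilon\in(0,1)$ there is $\beta>0$ such that the following holds for all large $N$. Let $Q\le(1-\varepsilon)M$ and $M\le\varepsilon N/4$. For every fixed $H\in\mathcal L_{Q\times N}$ and uniformly random $L$,*
$$\mathbb P(\tau<\infty)\le2\exp\Big(-\beta N\min\Big\{\frac M{\ln^2N},\ \frac N{M\ln^4N}\Big\}\Big).$$

*Proof.* Implicit constants depend only on $\varepsilon$. Cut each output class into blocks of size $B=\lceil2N/(\varepsilon M)\rceil$ and at most one smaller block. There are at most $Q+N/B\le(1-\varepsilon/2)M$ blocks. By the Cauchy–Schwarz inequality,
$$r\ge\frac{N^2}{(1-\varepsilon/2)M}-N\ge\Big(1+\frac\varepsilon4\Big)\frac{N^2}M .$$
In the notation of Section 3.3, we therefore have
$$\lambda\ge1+\frac\varepsilon4,\qquad D\le\frac{2N}{\varepsilon M},\qquad\frac1N\le\eta\le\frac{\sqrt M}N .$$

Let $X$ count the present closed ladders of length $k=\lceil8\ln N/\ln(1+\varepsilon/4)\rceil$. Then $\lambda^{-k/4}\le\eta^2$, and $\mathbb EX\sim\nu$ by (3.2). Let $X_\kappa$ count the present ladders that use the cell $\kappa$, and put
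$$\Lambda=\mathbb E\sum_\kappa X_\kappa^2 .$$
This is the expected number of ordered pairs of present ladders, each weighted by its number $b$ of common cells. In particular, $\operatorname{Var}X\le\Lambda$.

We estimate $\Lambda/\nu^2$ by Lemma 3.4. A run of given length has at most $4k^2$ placements. By (3.4), the overlaps consisting of one proper run contribute at most
$$4k^2\frac{D^2N}{r^2M}\sum_{b\ge1}b\lambda^{-(b-1)/2}=O\Big(\frac{k^2}{MN}\Big).$$

For the other overlaps, use (3.3) and $b\lambda^{-b/2}=O(\lambda^{-b/4})$. Up to one constant factor, the resulting bound is a product over the runs. A proper run of length $l$ has factor $\eta\lambda^{-l/4}$, and a whole rail has factor $\lambda^{-k/4}\le\eta^2$. The sum of these factors over all possible runs is $O(k^2\eta)=o(1)$.

So the overlaps with at least two runs contribute $O(k^4\eta^2)$, and those consisting of one whole rail contribute $O(k^2\eta^2)$. Altogether,
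$$\frac\Lambda{(\mathbb EX)^2}=O\Big(\frac{\ln^2N}{MN}+\frac{M\ln^4N}{N^2}\Big)=o(1).\tag{5.1}$$

By the inequalities of Chebyshev and Markov, with probability at least $1/2$ the matrix $L$ satisfies
$$X\ge\tfrac12\mathbb EX\qquad\text{and}\qquad\sum_\kappa X_\kappa^2\le4\Lambda .$$
Fix such an $L$. Let $A$ be the set of matrices $L'$ for which the WPG of $(L',H)$ is acyclic. Every $L'\in A$ differs from $L$ in some cell of each of the $X$ present ladders. Hence the sum of $X_\kappa$ over the cells where they differ is at least $X$.

Taking $\alpha_\kappa$ proportional to $X_\kappa$ gives $d_T(L,A)\ge\mathbb EX/(4\sqrt\Lambda)$. Talagrand's inequality now yields
$$\mathbb P(A)\le2\exp\big(-(\mathbb EX)^2/(64\Lambda)\big),$$
and (5.1) completes the proof. ∎

**Theorem 5.2.** *Fix $\varepsilon\in(0,1)$, and let $L$ be uniformly random.*

*(i) If $M\to\infty$ and $M=o(N^2)$, then $Q^*(L)\le(1+\varepsilon)M$ whp.*

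*(ii) If $\ln^3N\le M\le N/\ln^6N$, then $Q^*(L)>(1-\varepsilon)M$ whp.*

*Proof.* (i) Choose $H$ at random with $Q=\lceil(1+\varepsilon/2)M\rceil$. By Lemmas 3.1(ii) and 3.3, the number of simple cycles of $\mathcal G$ is bounded in probability. So it is at most $\varepsilon M/4$ whp.

Select a state in one vertex of each simple cycle, and give every selected state a new output value of its own. This deletes from $\mathcal G$ all vertices containing a selected state, and it adds no vertex or edge. The new WPG is acyclic, and for large $N$ at most $(1+\varepsilon)M$ output values are used.

(ii) Let $Q=\lfloor(1-\varepsilon)M\rfloor$. Output maps need not be surjective, so this also covers all smaller values of $Q$. There are at most $\exp(N\ln M)$ choices of $H$. In the stated range,
$$\frac M{\ln^2N\,\ln M}\ge\frac{\ln N}{3\ln\ln N}\to\infty,\qquad\frac N{M\ln^4N\,\ln M}\ge\ln N\to\infty .$$
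Hence the sum over all $H$ of the bounds in Proposition 5.1 tends to $0$. ∎

Taking $\varepsilon=1/2$ gives the Boolean statement.

**Corollary 5.3.** *Let $n\to\infty$ and $3\log_2n\le m\le n-6\log_2n$. For a proportion $1-o(1)$ of the updating maps with $n$ state nodes and $m$ input nodes, the least number of output nodes that can make the BCN strongly reconstructible is $m$ or $m+1$.*

## 6. Concluding remarks

We used the weighted pair graph to show that a random BCN is strongly reconstructible with probability $(1-2^{m-q})_++o(1)$ whenever $2n-\min\{m,q\}\to\infty$. Under this condition, one more output node than input nodes suffices for asymptotically half of all networks. We also located the typical horizon for $q>m$. In the range of Corollary 5.3, an optimal output map saves at most one node compared with $m+1$.

The lower bound for designed outputs does not cover fixed or very slowly growing $m$, because of the factor $\ln^2N$ in Proposition 5.1. We have also not decided between the two values in Corollary 5.3. Finally, all results concern the uniform distribution on BCNs. Networks in which each node reads only a few other nodes would need a different analysis.
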